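# Why Covariance Recalibration Works: A Universal Error Law for Nonlinear Kalman Filters with Precise Scalar Sensors and Small Graded Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance recalibration greatly improves nonlinear Kalman filters in low-noise simulations, but its theory has been limited to one update with randomly modeled approximation errors. We analyze the actual recursion as the noise level σ tends to zero with the prior fixed. We consider smooth n-dimensional systems that are observable through one curved scalar sensor, and small priors with well-separated principal variances ("graded" priors). Until the noise floor is reached, the normalized error follows n copies of an explicit scalar map that does not depend on the system. In the conventional framework this map has a sharp threshold. Even with exact Gaussian moments and a correct prior, the filter becomes overconfident during the transient by a power of 1/σ, with limiting probability about 1 − 0.9466ⁿ. Recalibration removes the threshold. With uniform observability and nondegenerate process noise, the recalibrated filter reaches error O(σ) in n log₂ log(1/σ) + O(1) steps with high probability, and then becomes calibrated. The conventional extended Kalman filter needs at least order log(1/σ) steps. For small priors that are not graded, we prove a polylogarithmic overconfidence bound for the recalibrated first- and second-order extended filters with randomly varying sensors.

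## 1 Introduction

The Kalman filter (KF) returns a state estimate together with a covariance that describes its error. For linear systems this description is exact. For nonlinear systems, the extended KF (EKF), the second-order EKF (EKF2) [2], the unscented KF (UKF) [3] and the cubature KF (CKF) [4] insert approximate moments into the same update equations.

These filters are known to struggle when the sensor is much more precise than the prior [5, 6]. The update leaves a curvature error that the covariance may not account for, and later measurements then receive too little weight. Established remedies underweight the measurement [7] or bound the linearization remainder [8].

Jiang, Shi and Moura [1] proposed a remedy that needs no tuning. After the state update, their filter recomputes the measurement moments at the new estimate and uses them to evaluate the gain it has already applied. It withdraws the update if the covariance trace has increased. In their low-noise simulations, this recalibration reduces errors by orders of magnitude.

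The theorems of [1] concern one update. They model the approximate moments as unbiased random matrices and assume that the two evaluations are independent. Stability is left as future work. Later papers study covariance compensation under a similar model [9] and a multi-center update for quadratic sensors [10].

General stability theory does not fill this gap. Local EKF theorems [11, 12] have constants that depend on upper and lower covariance bounds, and these bounds separate when the noise vanishes and the prior does not. Small-noise efficiency results [13] concern the conventional EKF, and the bounds of [14] require a linear sensor. To our knowledge, no previous theorem controls the recalibrated recursion uniformly in the noise level.

We provide such a theory for small priors and one scalar measurement per step. The contributions are as follows.

- For observable systems with a curved sensor and a graded prior, we reduce the transient of the whole filter to one explicit scalar map (Theorem 1).
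- In that setting we find the exact failure threshold of conventional second-order filters and prove that recalibration removes it (Theorems 2 and 3). Recalibrating the EKF at the midpoint of its update asymptotically conserves the normalized error.
- With uniform observability and nondegenerate process noise, we prove stability and asymptotic calibration over 1/σ steps. The transient is exponentially shorter than that of the conventional EKF (Theorems 4 and 5).
- For randomly varying sensors, we remove the grading condition for the recalibrated EKF and EKF2, at the cost of a polylogarithmic factor (Theorem 6).

Section 2 derives the scalar law and compares the two frameworks. Section 3 treats accuracy and convergence time, and Section 4 concludes. The appendices contain the supporting lemmas.

## 2 Method

### 2.1 General formulation

Consider

$$x_k=f_k(x_{k-1})+\sigma Q_k^{1/2}w_k,\qquad z_k=h_k(x_k)+\sigma v_k, \tag{1}$$

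with $x_k\in\mathbb R^n$, $z_k\in\mathbb R$, and independent standard Gaussian noises. The state $x_0$ is fixed, and the initial estimate is independent of the noises. The filter's error and normalized estimation error squared are

$$e_k=x_k-\hat x_k,\qquad V_k=e_k^TP_k^{-1}e_k .$$

A calibrated filter has $\mathbb E V_k=n$. The letters $C,c$ denote positive constants that may change from line to line.

**Assumption 1.** The maps $f_k,h_k$ are $C^3$. Their derivatives of orders one to three, the inverses $(Df_k)^{-1}$, and the matrices $Q_k\succeq0$ are uniformly bounded.

**Moment rules.** We use the statistical linearization form of a filter [15]. Given a map $\psi$, a center $m$ and a covariance $P$, a rule returns the mean $\psi(m)+\mu$, the cross-covariance $PG^T$ and the covariance $GPG^T+\Omega$. Let $\tau\ge\tau'$ be the two largest principal standard deviations of $P$, with $\tau'=0$ if $n=1$. For $\tau\le1$ we require

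$$|\mu|\le C\tau^2,\qquad \|(G-D\psi(m))P^{1/2}\|\le C\tau^3,\qquad 0\preceq\Omega\preceq C\tau^4I. \tag{2}$$

For scalar $\psi$, with $\bar\mu=\frac12\operatorname{tr}(D^2\psi(m)P)$, we also require

$$|\mu-\alpha\bar\mu|\le C\tau^3,\qquad |\Omega-\beta\bar\mu^2|\le C\tau^3(\tau'+\tau^2). \tag{3}$$

We consider the EKF, for which $\alpha=\beta=0$, and *second-order rules*, for which $\alpha=1$ and $\beta>0$. The EKF2 and exact Gaussian integration have $\beta=2$. The UKF and the CKF ($n\ge2$) with principal-axis sigma points are also second-order rules (Appendix C). The number $\beta$ corresponds to the compensation magnitude of [9].

**The filter.** Fix $\theta\in[0,1]$. Each iteration has four steps.

1. *Predict.* Apply the rule to $f_k$ and add $\sigma^2Q_k$, obtaining $(m,P^-)$.
2. *Update.* Apply the rule to $h_k$ at $(m,P^-)$. Put $\omega^2=\Omega+\sigma^2$, $S=GP^-G^T+\omega^2$ and $K=P^-G^T/S$. With the innovation $\nu=z_k-h_k(m)-\mu$, set $\hat x_k=m+K\nu$.
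3. *Recalibrate.* Apply the rule at $(m+\theta K\nu,P^-)$, obtaining $G_+$ and $\omega_+^2=\Omega_++\sigma^2$. Set $P_k=(I-KG_+)P^-(I-KG_+)^T+\omega_+^2KK^T$.
4. *Back out.* If $\operatorname{tr}P_k>\operatorname{tr}P^-$, return $(m,P^-)$ instead.

The conventional framework is $\theta=0$, and Algorithm 1 of [1] is $\theta=1$.

One identity is used throughout. Write $P^-=LL^T$, $\xi=L^{-1}(x_k-m)$, $g=GL$, $b=(G_+-G)L$ and $\nu=g\xi+\rho$. Define $J(y,\rho)=y-g^T(gy+\rho)/S$. Before the back-out test,

$$L^{-1}e_k=J(\xi,\rho),\qquad L^{-1}P_kL^{-T}=\operatorname{Cov}J(\zeta,\hat\rho),\qquad \hat\rho=b\zeta+\omega_+\zeta_0. \tag{4}$$

Here $(\zeta,\zeta_0)$ is an auxiliary standard Gaussian vector, and all other quantities are held fixed.

**Graded priors.** Fix an orthogonal matrix $U$ and let $P_0=U\operatorname{diag}(s_1^2,\dots,s_n^2)U^T$. For $0<\eta<1$, we call $P_0$, or its list of widths $s_i$, *$\eta$-graded* if

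$$s_{i+1}\le\eta s_i\quad(i<n),\qquad s_1^2\le\eta s_n. \tag{5}$$

This implies $s_1\le\eta$, and for $n=1$ it says nothing more. An example is $s_i=\varepsilon^{a_i}$ with $\frac12<a_1<\dots<a_n=1$ and $\varepsilon$ small. Any centered Gaussian initial error with covariance at most $\varepsilon^2I$ can be converted into this example by adding an independent Gaussian perturbation to the initial estimate.

Let $\bar x_k$ be the noise-free trajectory from $x_0$, and put $F_k=Df_k(\bar x_{k-1})$ and $H_k=Dh_k(\bar x_k)$. Set $\mathcal O_0=U^T$. Obtain $\mathcal O_k$ from $\mathcal O_{k-1}F_k^{-1}$ by deleting the first row and appending $H_k$. For $k\ge n$, this is the observability matrix of the last $n$ measurements. Let $u_k$ be a unit vector annihilated by the first $n-1$ rows of $\mathcal O_k$.

**Assumption 2.** For some $\chi\in(0,1)$ and all $k\ge1$,

$$|\det\mathcal O_k|\ge\chi^k,\qquad |u_k^TD^2h_k(\bar x_k)u_k|\ge\chi^k .$$

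Thus the system is observable in $n$ steps, and the sensor is curved in the direction that the preceding $n-1$ measurements miss. Both properties may deteriorate exponentially. For a time-invariant, invertible analytic system, it suffices that they hold at one point: Assumption 2 then holds for almost every $x_0$ with bounded orbit and almost every $U$ (Appendix C).

Finally, let $\xi_0=\operatorname{diag}(s_i)^{-1}U^Te_0$ and define the event

$$\mathcal E_B=\{B^{-1}\le|\xi_{0,i}|\le B\text{ for all }i,\quad |w_k|+|v_k|\le Bk\text{ for all }k\}.$$

If $e_0\sim N(0,P_0)$, its probability does not depend on $P_0$ or $\sigma$ and tends to one as $B\to\infty$.

### 2.2 A scalar law for the normalized error

Extend the widths by $s_{k+n}=s_k^2$, and put

$$j(k)=\lfloor (k-1)/n\rfloor,\qquad \eta_k=\eta^{2^{j(k)}},\qquad \epsilon_k=\eta_k^{1/6}.$$

By (5), $s_{k+1}\le\eta_ks_k$ for all $k$. For $0\le\sigma<s_1^3$, let $k_*$ be the first $k$ with $s_ks_{k+1}\le\sigma$. This time marks the end of the transient. It is at least 2, and it is infinite if $\sigma=0$.

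For $\sigma>0$, put $\Lambda=\log\sigma/\log s_1$. Both $s_k$ and $s_{k+1}$ lie in $[s_1^{2^{j(k)+1}},s_1^{2^{j(k)}}]$, so

$$2^{j(k_*)}<\Lambda\le2^{j(k_*)+2},\qquad |k_*-n\log_2\Lambda|\le2n. \tag{6}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and exclude the conventional EKF. Define*

$$\boxed{\ \varphi(r)=\frac{|r^2-\alpha|}{\sqrt{\beta+4\theta^2r^2}}\ } \tag{7}$$

*For every $B\ge1$ there is $\eta_0>0$ such that the following holds on $\mathcal E_B$, for every $\eta$-graded $P_0$ with $\eta\le\eta_0$ and every $0\le\sigma<s_1^3$. No update up to time $k_*$ is withdrawn, and there are numbers $r_i\ge0$ with*

$$\begin{aligned}
\big|r_i-|\xi_{0,i}|\big|&\le\epsilon_1&&(i\le n),\\
|r_{k+n}-\varphi(r_k)|&\le\epsilon_k&&(1\le k<k_*),\\
\Big|V_k-\sum_{i=1}^nr_{k+i}^2\Big|&\le\epsilon_k&&(1\le k\le k_*).
\end{aligned} \tag{8}$$

*Also, $\|P_k\|^{1/2}\le s_k$ for $1\le k<k_*$. If $\sigma>0$, then, with $\gamma=\log\eta/(8\log s_1)$,*

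$$r_{k_*+n}\le\varphi(r_{k_*})+|v_{k_*}|+\epsilon_{k_*},\qquad \|P_{k_*}\|\le\sigma^{1+\gamma}. \tag{9}$$

**Proof.** Say that $(M,D,\xi)$ *represents* the filter if $D$ is positive diagonal, $MPM^T=D^2$ and $Me=D\xi$. Then $V=|\xi|^2$. We start from $(U^T,\operatorname{diag}(s_i),\xi_0)$.

Lemma 1 in Appendix A shows that an iteration deletes the first coordinate of a representation and appends a new one. Label the initial coordinates $1,\dots,n$, and give the label $k+n$ to the one appended at step $k$. Let $t_i$ be the entry of $D$ for label $i$.

We prove by induction on $k\le k_*$ that the lemma applies at step $k$, with $\eta_k^{1/4}$ in place of $\eta$ and $R=B_1^{2^j}$, where $j=j(k)$. The constants $B_1$ and $C$ may depend on $B$, but not on $\eta$ or $\sigma$. Since $k\le n2^j$, any factor $C^k$ or $C^{2^j}$ is below any prescribed power $\eta_k^{-c}$ once $\eta_0$ is small. In particular, the lemma's error at step $k$ is at most $\eta_k^{1/5}$. Suppose that it applies at all earlier steps.

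*Rows.* Each row of $M$ has been carried for at most $n$ steps. Hence $\|M-\mathcal O_{k-1}\|\le C\eta_k^{1/10}\le\Gamma^{-k}$, where $\Gamma$ is the lemma's constant.

*Normalized errors.* By (A.2), a coordinate of modulus $r$ is replaced by one of modulus $\varphi(r)$, up to the lemma's error and the noise term, which is shown below to be negligible before $k_*$.

- If $\theta>0$, then $\varphi(r)\le C(1+r)$, so $|\xi|\le C^k$.
- For the EKF, also $\varphi(r)\ge r/2$, so every coordinate has modulus at least $2^{-k}/(2B)$.
- If $\theta=0$, then $\varphi(r)\le C\max(1,r)^2$, so $|\xi|\le C^{2^j}$.

In all cases, (A.1) gives $t_{i+n}^2=q_i^2t_i^4+\sigma^2$ with $C^{-i}\le q_i\le C^i$. For $\theta=0$ this holds because $\xi_1$ does not appear in (A.1).

*Widths.* Let $\Delta_i=|\log(t_i/s_i)|$, which is zero for $i\le n$. For $i<k_*$,

$$\sigma<s_is_{i+1}\le\eta_is_i^2. \tag{10}$$

If $\Delta_i\le C2^{j(i)}$, this gives $\sigma\le\eta_i^{1/2}q_it_i^2$. The noise in (A.2) is therefore negligible, and $\Delta_{i+n}\le2\Delta_i+C'i$ with $C'$ determined by the bounds on $q_i$. Since $\sum_l(l+1)2^{-l}<\infty$, this recursion maintains $\Delta_i\le C2^{j(i)}$ for a suitable $C$.

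Consequently $e^{\Delta_i}\le\eta_k^{-1/16}$ for $i\le k+n-1$, and $t_k,\dots,t_{k+n-1}$ are $\eta_k^{1/4}$-graded. For $k\ge2$, (10) at $i=k-1$ and $\eta_{k-1}\le\eta_k^{1/2}$ give $\sigma\le\eta_k^{1/4}t_{k+n-1}$. For $k=1$ this follows from (5). Finally, $|x_{k-1}-\bar x_{k-1}|\le C^k\sigma$ on $\mathcal E_B$. All hypotheses of the lemma hold for large $B_1$, which closes the induction.

Define $r_i$ as the modulus of coordinate $i$ at time $\min(i-1,k_*)$. A coordinate present at time $k$ has modulus at most $C^{2^j}$ and changes by at most $n\eta_k^{1/5}$ afterwards. Thus (A.2) gives (8) and the first part of (9).

For $k<k_*$ we have $\|P_k\|^{1/2}\le C^{2^j}s_{k+1}\le s_k$. At $k=k_*$ we have $s_{k+1}^2\le\eta_k\sigma$ and $\sigma\le\eta_k$, so

$$\|P_k\|\le C^{2^j}(s_{k+1}^2+\sigma^2)\le\eta_k^{1/2}\sigma .$$

By (6), $\eta_{k_*}^{1/2}\le\eta^{\Lambda/8}=\sigma^\gamma$. ∎

In plain terms, each measurement resolves the most uncertain direction and replaces its error by a curvature remainder. The sensor's curvature multiplies both this remainder and the reported width, so it cancels from their ratio. The numerator of (7) is the error actually made, and the denominator is the error the filter reports. Recalibration adds the term $4\theta^2r^2$, which lets the report grow with the realized innovation.

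### 2.3 The conventional framework and its threshold

For a conventional second-order rule, $\varphi(r)=|r^2-1|/\sqrt\beta$. Its larger fixed point is

$$r_\beta=\tfrac12\big(\sqrt\beta+\sqrt{\beta+4}\big).$$

**Theorem 2.** *In the setting of Theorem 1, take $\theta=0$ and a second-order rule with $\beta>1/2$. After decreasing $\eta_0$, the following hold on $\mathcal E_B$ for all $0<\sigma<s_1^3$.*

*(a) If $\max_i|\xi_{0,i}|\le r_\beta-1/B$, then $V_k\le nr_\beta^2$ for all $k<k_*$.*

*(b) If $\max_i|\xi_{0,i}|\ge r_\beta+1/B$, then $V_{k_*-1}\ge\sigma^{-c/\log(1/s_1)}$, where $c>0$ depends only on $B$ and $\beta$.*

*Consequently, if $e_0\sim N(0,P_0)$ and $\Phi$ is the standard normal distribution function, then as $\eta\to0$,*

$$\Pr\left[\liminf_{\sigma\to0}\frac{\log\max_{k<k_*}V_k}{\log(1/\sigma)}>0\right]\longrightarrow1-(2\Phi(r_\beta)-1)^n. \tag{11}$$

**Proof.** On $[0,r_\beta]$ we have $\varphi(r)\le\max(r,\beta^{-1/2})$, and $\beta^{-1/2}<r_\beta$ because $\beta>1/2$. Since $\sum_k\epsilon_k\to0$ as $\eta\to0$, part (a) follows from (8).

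For $r\ge r_\beta$ we have $\varphi(r)\ge r^2/r_\beta$. Let $i$ attain the maximum in (b), and put $y_j=r_{i+jn}/r_\beta$ and $c_1=1/(4Br_\beta)$. For small $\eta$, $y_0\ge1+2c_1$ and $y_{j+1}\ge y_j^2-c_1/2$. Hence $y_{j+1}-c_1\ge(y_j-c_1)^2$, and $y_j\ge c_1+(1+c_1)^{2^j}$. Equations (8) and (6) now give $V_{k_*-1}\ge(1+c_1)^{\Lambda/2}$, which is (b).

For (11), let $\eta\to0$ and then $B\to\infty$. The coordinates of $\xi_0$ are independent standard normal variables. ∎

For $\beta=2$, the threshold is about $1.932$ standard deviations. The limit in (11) is then about $1-0.9466^n$, or 28% in dimension six. This case includes exact Gaussian integration, so better quadrature cannot remove the failure. Increasing $\beta$, or inflating $P_0$ by a fixed factor, lowers the probability but leaves it positive. The theorem concerns the transient and does not say that the filter never recovers.

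### 2.4 The covariance-recalibrated framework

**Theorem 3.** *In the setting of Theorem 1, let $o(1)$ denote a quantity that tends to zero with $\eta$, uniformly in $k$ and $\sigma$. The following hold on $\mathcal E_B$.*

*(a) Let $\theta=1$. Put $c_\beta=n/\beta$ for a second-order rule and $c_\beta=0$ for the EKF. Then*

$$V_k\le4^{-\lfloor k/n\rfloor}V_0+c_\beta+o(1)\qquad(k<k_*),$$

*and, if $\sigma>0$, $V_{k_*}^{1/2}\le(V_0+c_\beta)^{1/2}+|v_{k_*}|+o(1)$.*

*(b) Let $\theta=1$, $\beta\ge2$ and $\sigma=0$. As $k\to\infty$, $V_k/n$ converges to the positive root of $3y^2+(\beta+2)y=1$. For $\beta=2$, the limit is $(\sqrt7-2)/3\approx0.215$.*

*(c) For the EKF with $\theta=1/2$, $V_k=V_0+o(1)$ for all $k<k_*$.*

**Proof.** For the EKF, $\varphi(r)=r/(2\theta)$. For a second-order rule with $\theta=1$, $\varphi(r)\le\max(r/2,\beta^{-1/2})$. Summing the errors in (8) and using (9) proves (a) and (c).

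For (b), fix $i$ and let $\sqrt y\le\sqrt{y'}$ be the lower and upper limits of $r_{i+jn}$. The preceding bound gives $y'\le1/\beta<1$. Since $\varphi$ is continuous and decreasing on $[0,1]$,

$$y'(\beta+4y)=(1-y)^2,\qquad y(\beta+4y')=(1-y')^2 .$$

Subtracting gives $(y'-y)(\beta-2+y+y')=0$. As $\beta\ge2$, this forces $y=y'$, and the quadratic equation follows. ∎

The recalibrated filter therefore has no threshold. It reduces a large normalized squared error by a factor of four every $n$ steps, and it ends a long transient on the conservative side. Part (c) gives a variant of the same cost whose $V_k$ keeps its nominal $\chi^2_n$ law throughout the transient, in the limit $\eta\to0$ with a correct Gaussian prior.

The squaring of errors is familiar from Newton's method and Newton observers [16]. Those observers solve for the state from a stored window of measurements. Here the squaring occurs every $n$ steps with only a mean and a covariance in memory.

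## 3 Results

Statements beyond the transient use uniform observability and nondegenerate process noise.

**Assumption 3.** There are $q>0$ and $N\ge1$ such that, for all $k$ and $x$, $Q_k\succeq qI$, $|Dh_k(x)|\ge q$, and $\sum_{i=k+1}^{k+N}l_i^Tl_i\succeq qI$, where $l_i=D(h_i\circ f_i\circ\dots\circ f_{k+1})(x)$.

Put $\ell=\log(1/\sigma)$. Let $\mathcal N$ be the event that $|w_k|+|v_k|\le\ell$ for all $k\le1/\sigma$. Its probability tends to one as $\sigma\to0$.

Let $\sigma^2\Pi_k$ be the covariance of the linear KF that uses the Jacobians at the *true* states, with $\Pi_0=I$. This is the usual small-noise benchmark.

### 3.1 State and covariance estimation accuracy

**Theorem 4.** *Let Assumptions 1–3 hold, and let $\theta=1$, with the EKF or a second-order rule. Fix $B>1$ and an $\eta$-graded $P_0$ with $\eta$ sufficiently small, and let $e_0\sim N(0,P_0)$. Put $\mathcal E=\mathcal E_B\cap\mathcal N$. There is a constant $C$, independent of $B$, $P_0$ and $\sigma$, such that for all sufficiently small $\sigma$:*

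*(a) $\mathbb E[V_k\mathbf 1_{\mathcal E}]\le C$ for every $k\le1/\sigma$.*

*(b) $\mathbb E[|e_k|^2\mathbf 1_{\mathcal E}]\le C\sigma^2$ for $k_*+N\le k\le1/\sigma$.*

*(c) If $\sigma\to0$ and $k-k_*\to\infty$ with $k\le1/\sigma$, then, conditionally on $\mathcal E$, $P_k^{-1/2}e_k$ converges in law to $N(0,I)$ and $P_k/\sigma^2-\Pi_k\to0$ in probability.*

**Proof.** Theorem 3(a) gives (a) up to time $k_*$. By (9), Lemma 2 in Appendix B applies from that time. Squaring (B.1) and taking expectations proves (a). Part (b) follows from $P_k\preceq C\sigma^2I$.

For (c), fix $T$ and consider the last $T$ steps. By Lemma 2, each step of $(e/\sigma,P/\sigma^2)$ differs from a linear KF step by a quantity that tends to zero. We may replace the true Jacobians by those along the noise-free trajectory from $x_{k-T}$, since they differ by $O(\sigma\ell)$. These coefficients are independent of the last $T$ noises. Moreover, $\mathcal E$ differs from an event determined at time $k-T$ by a set of vanishing probability.

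For this linear filter, conditionally on the past, the final normalized error is

$$\Psi P_{k-T}^{-1/2}e_{k-T}+Y,\qquad Y\sim N(0,I-\Psi\Psi^T),\qquad\|\Psi\|\le\lambda^T,$$

with $\lambda<1$ from (B.2). The covariance of $Y$ has this form because a linear KF maps a standard Gaussian normalized error to another one. By (a), the first term is $O(\lambda^T)$ in probability.

Two solutions of the same Riccati recursion satisfy

$$P_i-P_i'=(I-KH)F(P_{i-1}-P'_{i-1})F^T(I-K'H)^T.$$

Hence (B.2) gives $P_k/\sigma^2-\Pi_k=O(\lambda^{2T})$, up to a vanishing term. Let $\sigma\to0$ and then $T\to\infty$. ∎

The admissible prior does not shrink with $\sigma$. By (6), the noise floor is reached after $n\log_2\log(1/\sigma)+O(1)$ steps.

### 3.2 Convergence characteristics of the conventional EKF

**Theorem 5.** *Let Assumptions 1–3 hold. Fix $B$ and an $\eta$-graded $P_0$ with $\eta$ sufficiently small. There are $C,c>0$ such that, on $\mathcal E_B$ and for all sufficiently small $\sigma>0$, the conventional EKF satisfies*

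$$\|P_k\|\le C\sigma^2,\qquad |e_k|\ge C^{-k}s_1^2\qquad(n\le k\le c\log(1/\sigma)).$$

**Proof.** First take $\sigma=0$ and consider steps $i\le n$. Constants may depend on $B$, but not on $\eta$. Pull the measurement gradients back to time zero with the filter's Jacobians, and express them in the basis $U$. While the errors are $O(s_1)$, the leading $i\times i$ minors of these gradients are bounded away from zero, because $\det\mathcal O_i\ne0$.

The pulled-back predicted covariance at step $i$ is $P_0$ conditioned on the first $i-1$ gradients. Under this conditioning, the first $i-1$ coordinates are bounded linear functions of the others. Its norm is therefore $O(s_i^2)$. The innovation variance is a ratio of consecutive Gram determinants, which is comparable to $s_i^2$ by the Cauchy–Binet formula. The gains are thus bounded, and by induction the errors remain $O(s_1)$.

At step one, with $H$ the filter's gradient, Taylor expansion gives

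$$e_1=O(\eta s_1),\qquad He_1=-a\xi_{0,1}^2+O(\eta s_1^2).$$

Here $|a|\ge cs_1^2$ by Assumption 2. Bounded gains give $e_i=O(\eta s_1)$ for $1\le i\le n$. The covector $H$, transported forward by the filter's Jacobians, has zero reported variance. Later updates therefore leave the error along it unchanged, and predictions change that error by $O(\eta^2s_1^2)$. Hence

$$cs_1^2\le|e_n|\le C\eta s_1 .$$

All $n$ innovation variances are positive. By continuity and compactness, these bounds persist for small $\sigma>0$, uniformly on $\mathcal E_B$. Comparison with the estimator that inverts the first $n$ linearized measurements gives $P_n\preceq C\sigma^2I$.

Now let $n<k\le\ell$. While the errors stay below a small constant, the filter's Jacobians inherit the Gramian bound of Assumption 3. As in Lemma 2, this gives $c\sigma^2I\preceq P_k\preceq C\sigma^2I$, and so

$$e_k=(I-KH)Fe_{k-1}+O(|e_{k-1}|^2+\sigma k).$$

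The contraction (B.2) keeps the errors $O(s_1)$, so the smallness condition persists. The matrix $(I-KH)^{-1}=I+P^-H^TH/\sigma^2$ is bounded. Thus $|e_k|\ge|e_{k-1}|/C-C\sigma k$, and iteration proves the claim. ∎

At any fixed time $k\ge n$, the conventional EKF therefore has an error floor as $\sigma\to0$. It needs at least order $\log(1/\sigma)$ steps to attain the accuracy that the recalibrated EKF attains in order $\log\log(1/\sigma)$ steps.

### 3.3 Priors that are not graded

Without grading, we do not obtain an exact scalar law. Randomness in the sensor geometry still gives a bound.

**Assumption 4.** The functions $h_k$ are known to the filter, mutually independent, and independent of the noises and of $e_0$. For every $k$, $x$, unit vector $u$, $P\succ0$ and $t>0$, with $d=P\,Dh_k(x)^T$,

$$\Pr[|Dh_k(x)u|\le t]+\Pr[|d^TD^2h_k(x)d|\le t|d|^2]\le Ct^c .$$

For example, take $f_k(x)=x$, $Q_k=I$ and $h_k(x)=a_k^Tx+\frac12\sin(a_k^Tx+\phi_k)$. Let the phases $\phi_k$ be uniform, and let $a_k$ be uniform in a small ball around a coordinate vector that cycles with $k$. Then Assumptions 1, 3 and 4 hold.

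**Theorem 6.** *Let Assumption 1 hold surely, and let Assumption 4 hold. Take the EKF or EKF2 with $\theta=1$. Let $P_0=\varepsilon^2\Sigma$ for any fixed $\Sigma\succ0$, and let $e_0\sim N(0,P_0)$. For every $\delta>0$ there are $C,\varepsilon_0$ such that, if $\varepsilon\le\varepsilon_0$ and $0<\sigma\le\varepsilon^2$, then with probability at least $1-\delta$ there is a time $k_0\le C\log\ell$ with*

$$\|P_{k_0}\|\le\sigma^{4/3},\qquad\max_{k\le k_0}V_k\le\ell^C .$$

*If Assumption 3 also holds surely, then, conditionally on this event and $\mathcal N$, the limits in Theorem 4(c) hold whenever $k/\log\ell\to\infty$ and $k\le1/\sigma$.*

**Proof.** Let $H$ and $A$ be the gradient and Hessian of $h_k$ at the predicted state. Let $R_k$ be the largest of $2$, $|w_k|+|v_k|$, the ratio $|d|^2/|d^TAd|$ for $d=P^-H^T$, and the values $1/|Hu|$ for three unit vectors $u$:

- a leading eigenvector of $P^-$;
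- the direction of the prediction error;
- a vector annihilated by the preceding (at most $n-1$) gradients, transported to time $k$ by the filter's Jacobians.

These vectors are determined before $h_k$ is drawn, so a small power of $R_k$ has bounded conditional expectation. Markov's inequality and a union bound give a $B$ such that, with probability at least $1-\delta$, $V_0\le B$ and $R_1\cdots R_k\le B^k$ for all $k$. We work on this event, and let $O(\cdot)$ hide a fixed power of $R_k$.

Define

$$\tau=\|P\|^{1/2},\qquad E=|e|+\alpha\tau+\sigma,\qquad W=1+V^{1/2}+E^2\|P^{-1}\|^{1/2}.$$

Let $k_0$ be the first time at which $\tau\le\sigma^{2/3}$. Before that time, $\sigma\le\tau^{3/2}$ and $E\le2W\tau$. Consider one step under the additional condition $(R_kW)^p\tau\le1$, where $p$ is a large constant.

*Prediction.* We have $P^-\succeq FPF^T+\sigma^2Q_k$, and the error becomes $Fe+\sigma Q_k^{1/2}w_k+O(E^2)$. Thus $\tau$ changes by a bounded factor, while $E$ and $W$ grow by a factor $O(1)$. From now on these symbols refer to the predicted quantities.

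*Update.* Choose $L$ so that $g=(|g|,0,\dots,0)$. Its first column is $d=P^-H^T/|g|$. Both $|g|$ and $|d|$ are comparable to $\tau$, up to powers of $R_k$. In (4), $\rho=O(\sigma+E^2)$, $\nu=O(E)$ and $b=O(\tau E)$. Moreover,

$$b_1=(|g|\nu/S)\,d^TAd+O(\tau\nu^2),$$

so $\tau|\nu|=O(|b_1|)$. Since $|e|\le R_k|He|$ and $He=\nu-\rho$, we have $E=O(|\nu|+\sigma+\alpha\tau)$.

For the EKF2, $\Omega_+\ge\frac12(d^TA_+d)^2$, where the Hessian at the updated state is $A_+=A+O(E)$. For both rules, therefore, $\alpha\tau^2+\omega=O(\omega_+)$ and $\omega^2/|g|\le\omega_+$. It follows that

$$t^2:=(\omega^2/|g|-b_1)^2+\omega_+^2\qquad\text{satisfies}\qquad \tau E+\sigma=O(t).$$

Let the subscript $\perp$ denote coordinates $2,\dots,n$, and put $\tilde g=(S/|g|,b_\perp)$. In (4), $J(\zeta,\hat\rho)_\perp=\zeta_\perp$, while

$$\tilde gJ(\zeta,\hat\rho)=(\omega^2/|g|-b_1)\zeta_1-\omega_+\zeta_0$$

is independent of $\zeta_\perp$ and has variance $t^2$. Consequently

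$$(Ly)^TP_k^{-1}(Ly)=|y_\perp|^2+(\tilde gy)^2/t^2 .$$

For the actual error, $\tilde gJ(\xi,\rho)=\omega^2\xi_1/|g|-\rho+b_\perp\xi_\perp=O(Wt)$. Also

$$\tilde gL^{-1}=(S/|g|^2-b_1/|g|)H+(G_+-H)=O(1),$$

so $\|P^{-1}\|^{1/2}$ increases by $O(1/(\tau E))$. Since the new $E$ is $O(E)$, we conclude that $W_k=O(W_{k-1})$.

The first coordinate of $J(\zeta,\hat\rho)$ has standard deviation $O(W\tau^{1/2})$, which is small. Hence $P_k\preceq2P^-$ and $HP_kH^T=O(W^2\tau^3)$. The trace falls by at least $|d|^2/2$, so the update is kept.

*Iteration.* The product bound on the $R_k$ gives $W_k\le C^{k+1}$. Consider steps $k+1,\dots,k+n\le k_0$. Their gradients, transported to time $k+n$, have determinant at least $C^{-k-n}$ in modulus, by the third choice of $u$. Each has reported variance at most $C^{k+n}\tau_k^3$, because predictions add only $O(\tau^4+\sigma^2)$. Thus

$$\tau_{k+n}\le C^{k+n}\tau_k^{3/2}.$$

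For small $\varepsilon$, induction gives $\tau_{jn}\le(C\varepsilon)^{(3/2)^j}$, with bounded growth between these times. This maintains the condition $(R_kW)^p\tau\le1$, and it yields $k_0\le C\log\ell$ and $V_k\le\ell^C$.

For the last assertion, apply Lemma 2 from $k_0$. The first term of (B.1) vanishes when $k/\log\ell\to\infty$. The proof of Theorem 4(c) then applies conditionally on the sensors. ∎

## 4 Conclusion

For precise scalar sensors and small graded priors, the transient of a nonlinear KF is governed by the scalar map (7). The map grows quadratically for conventional second-order filters, which produces a sharp threshold for overconfidence. Recalibration makes its growth linear with slope one half. Under uniform observability and nondegenerate process noise, this gives stability on a region that does not shrink with the noise, a doubly logarithmic convergence time, and eventual calibration.

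The results are local, and we have not estimated how small the prior must be in particular applications. Joint updates with vector measurements, and priors that are not graded under deterministic sensors, remain open.

## Appendix A. Supplementary proof for Theorem 1

**Lemma 1.** *Let Assumptions 1 and 2 hold, and exclude the conventional EKF. There are constants $\Gamma\ge2$ and $p$ with the following property. Suppose that $(M,D,\xi)$ represents the filter at time $k-1$, where $D=\operatorname{diag}(t_1,\dots,t_n)$ has $\eta$-graded entries, $\sigma\le\eta t_n$, and $\|M-\mathcal O_{k-1}\|\le\Gamma^{-k}$. Let $R\ge\Gamma^k$ bound $|\xi|$, $|w_k|$, $|v_k|$, $|x_{k-1}-\bar x_{k-1}|/\eta$ and, for the EKF, $1/|\xi_1|$.*

*If $R^p\eta\le1$, the update is kept, and the filter at time $k$ has a representation $(M',D',\xi')$ with*

$$D'=\operatorname{diag}(t_2,\dots,t_n,t),\qquad t^2=a^2(\beta+4\theta^2\xi_1^2)+\sigma^2, \tag{A.1}$$

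*for some $a$ with $\Gamma^{-k}\le|a|/t_1^2\le\Gamma^k$. Up to errors of norm $R^p\eta$,*

$$\xi'=\Big(\xi_2,\dots,\xi_n,\ -\frac{a(\xi_1^2-\alpha)+\sigma v_k}{t}\Big), \tag{A.2}$$

*and $M'$ is $MF_k^{-1}$ with its first row deleted and $H_k$ appended.*

**Proof.** Here $O(\cdot)$ hides a fixed power of $R$. We choose $p$ last, so that each $O(\eta)$ term is below any fixed negative power of $R$ that we need. The matrices $\mathcal O_k$ are uniformly bounded, so $\|\mathcal O_k^{-1}\|\le C\chi^{-k}$. For large $\Gamma$, it follows that $M^{\pm1}=O(1)$.

*Absorbing small errors.* Suppose that $D$ has nonincreasing entries and $D^{-1}MPM^TD^{-1}=I+O(\eta)$. Write this matrix as $TT^T$, with $T=I+O(\eta)$ lower triangular. The ordering of $D$ gives $DT^{-1}D^{-1}=I+O(\eta)$. Replacing $M$ by $DT^{-1}D^{-1}M$ gives an exact representation, and it changes both $M$ and $D^{-1}Me$ by $O(\eta)$.

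*Prediction.* Let $F=Df_k(\hat x_{k-1})=F_k+O(\eta)$ and $Z=D^{-1}MF^{-1}$. The matrix $ZFP^{1/2}$ is orthogonal, and $Z=O(1/t_n)$. By (2) and Taylor's theorem,

$$ZP^-Z^T=I+O\Big(\frac{t_1^3}{t_n}+\frac{t_1^4+\sigma^2}{t_n^2}\Big),\qquad Z(x_k-m)=\xi+O\Big(\frac{t_1^2+\sigma}{t_n}\Big).$$

Both errors are $O(\eta)$. After absorption, the prediction is represented by $(M^-,D,\xi+O(\eta))$, with $M^-=MF_k^{-1}+O(\eta)$. Take $L=(M^-)^{-1}D$, and write its columns as $t_id_i$.

*Nondegeneracy.* The first column $\bar d$ of $F_k\mathcal O_{k-1}^{-1}$ is parallel to $u_k$, and $c\le|\bar d|\le C\chi^{-k}$. Assumption 2 gives

$$|H_k\bar d|=|\mathcal O_k\bar d|\ge c\chi^k,\qquad|\bar d^TD^2h_k(\bar x_k)\bar d|\ge c\chi^k .$$

We have $|d_1-\bar d|\le C\chi^{-2k}\Gamma^{-k}+O(\eta)$ and $m=\bar x_k+O(\eta)$. For large $\Gamma$, both lower bounds therefore persist for $d_1$ and the derivatives at $m$. Put $A=D^2h_k(m)$ and $a=\frac12t_1^2d_1^TAd_1$. Then $a$ has the stated size, and

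$$t_1^2+\sigma=O(t),\qquad t=O(\eta t_n).$$

For the EKF, the first relation uses $\theta>0$ and $1/|\xi_1|\le R$.

*Update and recalibration.* By (2), $g=Dh_k(m)L+O(t_1^3)$. Hence $g_1=O(t_1)$, $1/g_1=O(1/t_1)$, and $g_i=O(\eta t_1)$ for $i\ge2$. The prediction error is $t_1d_1\xi_1+O(\eta t_1)$, and $\bar\mu=a+O(\eta t_1^2)$. Taylor's theorem and (3) give

$$\rho=a(\xi_1^2-\alpha)+\sigma v_k+O(\eta t_1^2),\qquad \Omega=\beta a^2+O(\eta t_1^4).$$

Thus $S=g_1^2(1+O(\eta))$ and $K\nu=t_1d_1\xi_1+O(\eta t_1)$. Applying (2) and (3) at the recalibration point gives $\Omega_+=\beta a^2+O(\eta t_1^4)$ and

$$b=\theta(K\nu)^TAL+O(t_1^3)=(2\theta a\xi_1,0,\dots,0)+O(\eta t_1^2).$$

In particular, $(\zeta_2,\dots,\zeta_n,-\hat\rho/t)$ has covariance $I+O(\eta)$.

For $y=O(1)$ and $\rho=O(t)$, the definition of $J$ gives

$$J(y,\rho)_i=y_i+O(\eta)\quad(i\ge2),\qquad gJ(y,\rho)=-\rho+\frac{\omega^2(gy+\rho)}{S}=-\rho+O(\eta t).$$

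The same estimates hold in mean square for $(\zeta,\hat\rho)$.

Let $\tilde M$ consist of rows $2,\dots,n$ of $M^-$, followed by $G=Dh_k(m)+O(t_1^3/t_n)=H_k+O(\eta)$. Then $D'^{-1}\tilde MLy=(y_2,\dots,y_n,gy/t)$. By (4),

$$D'^{-1}\tilde MP_k\tilde M^TD'^{-1}=I+O(\eta),$$

and $D'^{-1}\tilde Me_k$ equals (A.2) up to $O(\eta)$. Since $t\le t_n$, absorption gives the claimed representation.

Finally, $M'$ is within $C\Gamma^{-k}+O(\eta)$ of $\mathcal O_k$, so $M'^{-1}=O(1)$. Hence $\operatorname{tr}P_k=O(\eta^2t_1^2)<ct_1^2\le\operatorname{tr}P^-$, and the update is kept. ∎

## Appendix B. Supplementary proof for Theorem 4

**Lemma 2.** *Let Assumptions 1 and 3 hold, and fix $\gamma\in(0,1)$ and $p>0$. Suppose that $\|P_{k_0}\|\le\sigma^{1+\gamma}$ and $V_{k_0}\le\ell^p$. On $\mathcal N$, for small $\sigma$ and $k_0<k\le1/\sigma$, no update is withdrawn.*

*Each iteration agrees with the linear KF iteration at the true Jacobians up to $O(\sigma^\gamma\ell^C)$, measured relatively for the covariance and in the $P_k^{-1}$ norm for the error. For $k\ge k_0+N$, $c\sigma^2I\preceq P_k\preceq C\sigma^2I$. For some $\lambda<1$,*

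$$V_k^{1/2}\le C\lambda^{k-k_0}V_{k_0}^{1/2}+C\sum_{i=k_0+1}^k\lambda^{k-i}(1+|w_i|+|v_i|). \tag{B.1}$$

*The constants in the last two assertions depend only on the system.*

**Proof.** Assume inductively that $\tau^2=\|P\|\le C\sigma^{1+\gamma}$ and $V\le\ell^{p+3}$. Write $o$ for any quantity of size $O(\sigma^\gamma\ell^C)$. Then $\tau^2$, $\tau|e|$ and $|e|^2$ are all $o\sigma$. Let $F,H$ be the true Jacobians.

*Prediction.* By (2), $(G-F)P^{1/2}=o\sigma$ and $\Omega=o\sigma^2$. Since $Q_k\succeq qI$, we have $P^-=(1+o)(FPF^T+\sigma^2Q_k)$ as quadratic forms. The error is $Fe+\sigma Q_k^{1/2}w_k+o\sigma$.

*Update.* We have $g=HL+o\sigma$, $\rho=\sigma v_k+o\sigma$, and $\omega,\omega_+=(1+o)\sigma$. Also $|\nu|\le\ell^C\sqrt S$, so $|K\nu|\le C\tau\ell^C$ and $b=o\sigma$.

The vector $J(y,\rho)$ minimizes $|y'-y|^2+(gy'+\rho)^2/\omega^2$ over $y'$. The linear KF solves the same problem with $(HL,\sigma)$ in place of $(g,\omega)$. Its posterior norm is given by $|y'|^2+(HLy')^2/\sigma^2$. In that norm, its least-squares design matrix is an isometry, and the two design matrices differ by $o$. The two solutions thus differ by $o\,(|y|+|\rho|/\sigma)$. Applying this to both parts of (4) proves the comparison.

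*Back out.* With $S_+=|g+b|^2+\omega_+^2=(1+o)S$,

$$\operatorname{tr}P^--\operatorname{tr}P_k=|K|^2(2S-S_+)+2K^TLb^T .$$

Assumption 3 gives $|HL|\ge c\sigma$, so $S|K|=|Lg^T|\ge c|HLg^T|\ge c\sigma^2$. Hence $|Lb^T|\le C(\tau^2|K\nu|+\tau^4)=o\,S|K|$. The trace decreases, and the update is kept.

*Bounds.* From any covariance, $N$ linear KF steps produce a covariance at most $C\sigma^2I$, by comparison with least squares on those $N$ measurements. The Gramian bound holds along the true trajectory because its Jacobians are within $O(\sigma\ell)$ of those on a noise-free segment.

The Riccati map $\mathcal R$ is monotone and satisfies $\mathcal R(tP)\preceq t\mathcal R(P)$ for $t\ge1$. Our filter therefore obeys the same upper bound, up to a factor $(1+o)^N$. During the first $N$ steps, $\|P\|\le C\sigma^{1+\gamma}$. The lower bound follows from $P^-\succeq c\sigma^2I$ and the boundedness of $H$.

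In the linear step, $P_{k-1}\preceq C\sigma^2I$ and $Q_k\succeq qI$ imply $FP_{k-1}F^T\preceq\lambda^2P^-$ for some $\lambda<1$. The Joseph form then gives

$$\|P_k^{-1/2}(I-KH)FP_{k-1}^{1/2}\|\le\lambda. \tag{B.2}$$

Without the covariance bound, this norm is at most one. The noise contributes at most $|w_k|+|v_k|$ to the normalized error. Our filter therefore satisfies

$$V_k^{1/2}\le\lambda V_{k-1}^{1/2}+|w_k|+|v_k|+o,$$

with $1$ in place of $\lambda$ during the first $N$ steps. This proves (B.1) and preserves $V\le\ell^{p+3}$, closing the induction. ∎

## Appendix C. Verification of the assumptions

**Moment rules.** The EKF has $\mu=0$, $G=D\psi(m)$ and $\Omega=0$. For scalar $\psi$ with Hessian $A$, the EKF2 has $\mu=\bar\mu$ and

$$\Omega=\tfrac12\operatorname{tr}(APAP)=2\bar\mu^2+O(\tau^2\tau'^2).$$

For exact Gaussian integration, $G=\mathbb E\,D\psi=D\psi(m)+O(\tau^2)$. By Taylor's theorem, its $\mu$ and $\Omega$ differ from those of the EKF2 by $O(\tau^3)$ and $O(\tau^5)$.

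Consider the UKF with parameters $\alpha_U>0$ and $\beta_U,\kappa\ge0$. Its sigma points are $m$ and $m\pm\varrho L_i$, where $\varrho^2=\alpha_U^2(n+\kappa)$ and the $L_i$ are the principal semi-axes of $P$. The vector $GL_i$ is a central difference, so it equals $D\psi(m)L_i+O(\tau^3)$. With

$$a_i=\frac{\psi(m+\varrho L_i)+\psi(m-\varrho L_i)-2\psi(m)}{2\varrho^2},$$

we have $\mu=\sum_ia_i$ and $\Omega=\varrho^2\sum_ia_ia_i^T+(\beta_U-\alpha_U^2)\mu\mu^T\succeq0$. Hence (2) and (3) hold with $\beta=\beta_U+\alpha_U^2(n+\kappa-1)$, and the rule is second-order when this number is positive. The CKF is the case $\alpha_U=1$, $\beta_U=\kappa=0$, for which $\beta=n-1$.

**Proposition 1.** *Let $f_k=f$ be a real-analytic diffeomorphism of $\mathbb R^n$, and let $h_k=h$ be real-analytic. Suppose that both quantities in Assumption 2 are nonzero at $k=n$ for some initial state. Then Assumption 2 holds for almost every $x_0$ with bounded forward orbit and almost every $U$.*

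**Proof.** Let $\psi(x_0)$ be the product of $\det\mathcal O_n$ and $u^TD^2h(\bar x_n)u$, where $u$ is the cofactor vector of the first $n-1$ rows of $\mathcal O_n$. This function is analytic and not identically zero. For $k\ge n$, the corresponding product is $\psi(\bar x_{k-n})$.

Fix a ball. We use the standard consequence of the Weierstrass preparation theorem that a nonzero analytic function satisfies $\operatorname{vol}\{|\psi|\le t\}\le Ct^c$ on that ball. Along orbits that stay in the ball, the Jacobian determinant of $f^k$ has modulus at least $C^{-k}$. The initial states of such orbits with $|\psi(\bar x_{k-n})|\le\chi^k$ therefore have volume at most $C^k\chi^{ck}$, which is summable for small $\chi$.

By the Borel–Cantelli lemma, almost every such orbit satisfies an exponential lower bound on $|\psi|$ for all large $k$. Both factors of $\psi$ and the cofactor vector are bounded on the ball, so both quantities in Assumption 2 inherit such a bound. Take a countable union of balls.

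For almost every $x_0$, $\psi(f^i(x_0))\ne0$ for every integer $i$. This handles the remaining $k\ge n$. For $k<n$, the vanishing of either quantity is a polynomial condition on the $n-k$ surviving rows of $\mathcal O_0$, and it depends only on their span. Neither quantity vanishes if these rows are the transported gradients along the backward orbit at times $k-n+1,\dots,0$. Hence neither vanishes for almost every $U$. Decreasing $\chi$ accommodates these finitely many times. ∎
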